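# Constant Optimality Ratios for Age-of-Information Scheduling with Weight Limits under Arbitrary Completion Probabilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a server that collects updates from $N$ devices, at most $K$ per slot, where each device needs a random time to compute its next update. The server minimizes the weighted age of information subject to a long-term weight limit for each device. The existing guarantee, due to Wang, Liang, Dong, Boudreau, and Afana, is an optimality ratio that diverges as the devices become slow or heterogeneous, or as the Slater constant vanishes. We remove all three dependencies. A deterministic max-weight policy meets every limit and has ratio at most $7/2$, for completion probabilities that are unknown and arbitrarily correlated. The ratio holds against schedules that know all future completions and meet the limits with respect to the mean weights. A second policy has a guarantee that is at most $9/16$ of the existing one on every instance, and its ratio is at most $7/3+o(1)$ for light limits. No online policy can guarantee a ratio below $2$, even for light limits. We also bound the ratio against schedules that exploit the realized weights, and we show that the existing policy can have ratio $\Omega(N)$.**

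***Index Terms*—Age of information, semi-asynchronous aggregation, online scheduling, optimality ratio.**

## I. Introduction

In semi-asynchronous federated learning, a server aggregates the updates of some devices while the others keep computing. A device that uploads receives a new model and is unavailable until it completes its next update. The scheduler therefore influences the future availability of the devices from which it chooses.

Wang *et al.* [1] related the learning error in such a system to the age of information (AoI) of the devices and to their aggregation weights. They posed the problem of minimizing the weighted AoI under long-term weight limits, and proposed the AIMWeL policy. Their main scheduling result [1, Theorem 3] bounds its optimality ratio by
$$
\frac{c^{\max}}{c^{\min}}\Big(2+\frac{CN}{U_0}\Big)\frac{\Lambda}{p^{\min}},\qquad \Lambda\triangleq 1+\frac{(1-p^{\min})q^{\max}}{\sigma}. \tag{1}
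$$
Here $c^{\max}/c^{\min}$ is the spread of the target upload rates, $p^{\min}$ is the smallest completion probability, $q^{\max}$ is the largest limit, $\sigma$ is a Slater constant, $U_0$ is a tuning parameter, and $C\ge0$. Each of $c^{\max}/c^{\min}$, $1/p^{\min}$, and $\Lambda$ can be arbitrarily large.

This leads to our question: *Can an online policy meet all the weight limits with an optimality ratio that is an absolute constant?* There are three obstacles. 1) A lower bound based only on upload rates misses the age caused by slow computation. 2) The completion probabilities may vary arbitrarily, so renewal formulas are unavailable. 3) Reserving channels for the limits can use up the whole capacity, even though many reservations go to devices that are not ready.

Our contributions are as follows.

- We derive a sample-path lower bound on the AoI that accounts jointly for upload rates and for periods without completions. It applies even to schedules that know the future.
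- We give an Offset Max-Weight (OMW) policy that meets all limits and has ratio at most $7/2$ (Theorems 1 and 2). It uses no information about the completion probabilities and needs no positive Slater constant.
- We give a Rotation (ROT) policy with ratio at most $9\Lambda/(8p^{\min})$, which is at most $9/16$ of (1). If no limit requires more than a fraction $\nu\le1/2$ of the device's guaranteed completion rate, the ratio is also at most $2+1/(3(1-\nu)^2)$ (Theorem 3).
- These ratios, like the relaxation behind (1), refer to schedules that meet the limits with respect to the mean weights. For i.i.d. weights, we also obtain the ratio $\min\{4+2/(1-\nu),\,2\Lambda/p^{\min}\}$ against schedules that exploit the realized weights (Theorem 4).
- We show that no online policy guarantees a ratio below $2$ (Theorem 5), and that the ratio of AIMWeL can be at least $(N-1)/15$ for every $U_0$ (Theorem 6).

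Section II reviews related work, and Section III states the problem. Section IV presents the policies and their guarantees. Section V gives the impossibility results, and Section VI concludes.

## II. Related Work

### A. Constrained Age-of-Information Scheduling

The closest work is [1], whose model and rate relaxation we use. To our knowledge, (1) is the only previous guarantee for this model. Kadota, Sinha, and Modiano [2] obtained ratio $2$ under throughput constraints for one i.i.d. unreliable channel and sources that always have an update. Throughput and AoI over multiple channels were recently studied in [3]. The index of OMW combines a rate-scaled age with a virtual queue, following [2] and the Lyapunov method [4]. The offset in our index, the comparison rule in our drift analysis, and our lower bound are what handle policy-dependent readiness.

### B. Age of Information with Intermittent Updates

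Kadota and Modiano [5] proved ratio $4$ for i.i.d. Bernoulli arrivals to single-packet queues, with no throughput constraints. There, a delivery resets the AoI to the age of the packet, so the model differs from ours. A single device in our model behaves like an energy-harvesting source with a unit battery [6]. Delaying an available update is known to be able to reduce the AoI [6], [7], and Theorem 5 uses this effect at many time scales. Adversarial channels, whose states do not react to the scheduler, were considered in [8].

### C. Periodic Scheduling and Rounding

The golden-ratio schedule is due to Itai and Rosberg [9]. Bar-Noy *et al.* [10] used it to obtain a $9/8$-approximation for a problem equivalent to AoI minimization with one channel and always-ready sources. ROT combines that schedule with systematic sampling [11], and its analysis starts from the classical three-gap theorem [12]. What we add is its analysis under arbitrary completions and weight limits. We also use the dependent rounding of Srinivasan [13].

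## III. Device Scheduling with Weight Limits

### A. Completions, Readiness, and Age

Let $A_t^n\in\{0,1\}$ indicate that device $n$ would finish its computation in slot $t$ if it were computing. We call a slot with $A_t^n=1$ a *completion slot*. Let $d_t^n$ indicate that the device is ready and $z_t^n$ that it uploads. A *schedule* is any binary process with $z_t^n\le d_t^n$ and $\sum_n z_t^n\le K$. The readiness and the AoI start from $d_1^n=A_1^n$ and $\tau_1^n=1$, and evolve as
$$
d_{t+1}^n=\max\{d_t^n-z_t^n,\,A_{t+1}^n\},\qquad \tau_{t+1}^n=(1-z_t^n)\tau_t^n+1. \tag{2}
$$
These are the dynamics of [1, (6) and (9)], written so that all schedules face the same $\{A_t^n\}$. A *policy* is a schedule that uses no future information.

**Assumption 1.** The completion probabilities $\{p_t^n\}$ form an arbitrary random array, not influenced by the server, with $p^n\le p_t^n\le 1$ for constants $p^n>0$. Given this array, the $A_t^n$ are independent Bernoulli variables with means $p_t^n$.

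**Assumption 2.** The weights $w_t^n\in[0,1]$ have means $\bar w^n>0$ that do not depend on $t$. The weight process is independent of $\{p_t^n,A_t^n\}$.

The joint laws are not spelled out in [1]. We use conditional independence *across devices* only for OMW. Unlike [1], we do not require $p_t^n$ to be mean stationary.

### B. Scheduling Problem and Benchmarks

Given $\alpha^n>0$ with $\sum_n\alpha^n=1$ and limits $q^n>0$, the problem is to minimize
$$
J\triangleq\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_n\alpha^n\mathbb E\{\tau_t^n\} \tag{3}
$$
subject to
$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\{w_t^nz_t^n\}\ge q^n,\quad\forall n. \tag{4}
$$
Let $\mathrm{OPT}^\star$ be the infimum of $J$ over policies satisfying (4). If each upload decision is uncorrelated with the current weight, then (4) is equivalent to
$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\{z_t^n\}\ge r^n\triangleq\frac{q^n}{\bar w^n},\quad\forall n. \tag{5}
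$$
Our main benchmark $\mathrm{OPT}^\circ$ is the infimum of $J$ over *all schedules* satisfying (5), including those that know every completion slot in advance.

We have $\mathrm{OPT}^\circ\le\mathrm{OPT}^\star$ when the weights are constant, or are i.i.d. and revealed after each decision. The proof of (1) also passes to the form (5), in [1, (44b)]. A policy that observes random weights before deciding may satisfy (4) without (5). We treat such policies in Section IV-F.

Define $\nu^n\triangleq r^n/p^n$ and $\nu\triangleq\max_n\nu^n$.

**Assumption 3.** We have $\nu\le1$ and $\sum_n\nu^n\le K$.

This is weaker than the Slater condition of [1], which asks for $\tilde v^n\in[0,1]$ and $\sigma>0$ with
$$
\sum_n\tilde v^n\le K,\qquad \bar w^np^n\tilde v^n\ge q^n+\sigma,\quad\forall n. \tag{6}
$$
Assumptions 1–3 hold throughout. Statements involving $\Lambda$ also assume (6), with $p^{\min}=\min_np^n$ and $q^{\max}=\max_nq^n$.

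Define the target rates
$$
\mathbf c\triangleq\arg\min_{\mathbf x\in\mathcal C}\sum_n\frac{\alpha^n}{x^n},\qquad \mathcal C\triangleq\Big\{\mathbf x: r^n\le x^n\le1,\ \sum_nx^n\le K\Big\}. \tag{7}
$$
The set $\mathcal C$ is compact and convex, and it contains $\mathbf r$. The lower bound used in [1] is $\mathrm{OPT}_{\rm LB}\triangleq\frac12+\frac12\sum_n\alpha^n/c^n$.

We write $[x]_+=\max\{x,0\}$, and we omit the index $n$ when the device is fixed.

## IV. Scheduling with Constant Optimality Ratios

### A. Lower Bound on the AoI via Quiet Blocks

Fix a device and a horizon $T$. Cutting $\{1,\dots,T\}$ after each upload gives the *cycles* of a schedule. The ages in a cycle of length $\ell$ are $1,\dots,\ell$. A *quiet block* is an interval of slots in which no slot, except possibly the last, is a completion slot. Being quiet does not depend on the schedule.

**Lemma 1.** Let $L_1,L_2,\dots$ be the lengths of disjoint quiet blocks in $\{1,\dots,T\}$. For any $c>0$ and $\vartheta\ge0$, any schedule with $M$ uploads in these $T$ slots satisfies
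$$
\sum_{t=1}^T\tau_t+\frac{\vartheta^2}{2c^2}(M+1-cT)\ge\frac T2+\Big(\vartheta-\frac{\vartheta^2}2\Big)\frac Tc+\sum_i\Big[\frac{L_i}2-\frac\vartheta c\Big]_+^2. \tag{8}
$$

*Proof:* Put $\theta=\vartheta/c$ and $f(x)=[x-\theta]_+^2$. There are at most $M+1$ cycles, and
$$
\frac{\ell(\ell+1)}2\ge\Big(\theta+\frac12\Big)\ell-\frac{\theta^2}2+\frac{f(\ell)}2 .
$$
Uploads in slots $j<j'$ require a completion slot in $(j,j']$. Hence a quiet block meets at most two cycles.

The function $f$ is convex and nondecreasing with $f(0)=0$, so it is superadditive. Split the cycles at the block boundaries, and apply convexity to the at most two pieces of each block. This gives $\sum_{\rm cycles}f(\ell)\ge2\sum_if(L_i/2)$. Summing the displayed inequality over the cycles proves (8). ∎

**Lemma 2.** For each $T$ and $n$, let $L_i^{n,T}$ be the lengths of a random family of disjoint quiet blocks of device $n$ in $\{1,\dots,T\}$. For every $\vartheta\ge0$,
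$$
\mathrm{OPT}^\circ\ge\frac12+\Big(\vartheta-\frac{\vartheta^2}2\Big)\sum_n\frac{\alpha^n}{c^n}+\limsup_{T\to\infty}\frac1T\sum_n\alpha^n\mathbb E\Big\{\sum_i\Big[\frac{L_i^{n,T}}2-\frac\vartheta{c^n}\Big]_+^2\Big\}. \tag{9}
$$
In particular, $\mathrm{OPT}^\circ\ge\mathrm{OPT}_{\rm LB}$.

*Proof:* First-order optimality in (7) gives
$$
\sum_n\frac{\alpha^n(x^n-c^n)}{(c^n)^2}\le0,\quad\forall\mathbf x\in\mathcal C. \tag{10}
$$
For a schedule satisfying (5), every limit point of the vector of expected upload rates lies in $\mathcal C$. Apply (8) with $c=c^n$, multiply by $\alpha^n/T$, take expectations, and sum over $n$. By (10), the second term on the left has nonpositive limit superior. This proves (9). Taking $\vartheta=1$ gives the last claim. ∎

### B. OMW Scheduling Policy

Fix $U\ge4K$, and define
$$
h^n\triangleq\frac{c^n}{1+c^n},\qquad b^n\triangleq\frac5{9c^n},\qquad I_t^n\triangleq\frac{\alpha^n}{h^n}[\tau_t^n-b^n]_+ . \tag{11}
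$$

**Algorithm 1** (OMW). Set $Q_1^n=0$. In each slot $t$:

1. Compute $W_t^n=UI_t^n+Q_t^n$ for every ready device.
2. Schedule the $K$ ready devices with the largest $W_t^n$, or all ready devices if there are fewer than $K$. Break ties by device number.
3. Set $Q_{t+1}^n=[Q_t^n+r^n-z_t^n]_+$ for every device.

**Remark 1.** *(Information and Complexity)* OMW needs only $K$, $\{\alpha^n\}$, and $\{r^n\}$. The rates (7) are computed once by water-filling, since $c^n=\min\{1,\max\{r^n,\lambda\sqrt{\alpha^n}\}\}$ for a scalar $\lambda$. Each slot then takes $O(N)$ operations.

### C. Bound on Weight Constraints via Channel Reuse

We compare OMW with a randomized rule that first reserves channels for the limits and then reassigns the unused reservations. The rule appears only in the analysis, so it may depend on the unknown completion probabilities.

**Lemma 3.** Let $d^1,\dots,d^N$ be independent Bernoulli variables with means $\beta^n\ge p^n$. There is a randomized binary selection $\hat z^n\le d^n$ with $\sum_n\hat z^n\le K$ such that
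$$
\mathbb E\{\hat z^n\}\ge\max\{r^n,\,h^n\beta^n\},\quad\forall n. \tag{12}
$$

*Proof:* See Appendix A.

**Theorem 1.** OMW satisfies (4). More precisely, with $B\triangleq K+U\sum_n\alpha^n/h^n$,
$$
\frac1T\sum_{t=1}^T\mathbb E\{w_t^nz_t^n\}\ge q^n-\bar w^n\sqrt{2B/T},\quad\forall n,T. \tag{13}
$$

*Proof:* Condition on the array $\{p_s^n\}$ and on the completion indicators before slot $t$. Then $I_t^n$ and $Q_t^n$ are fixed. The $d_t^n$ are independent, with means $\beta^n\in\{1,p_t^n\}$.

OMW maximizes $\sum_nW_t^nz_t^n$ over all feasible selections. By Lemma 3, the conditional mean of this sum is at least $\sum_n(UI_t^nh^n\beta^n+Q_t^nr^n)$. Therefore
$$
\sum_n\mathbb E\{Q_t^n(r^n-z_t^n)\}\le U\sum_n\mathbb E\{I_t^n(z_t^n-h^nd_t^n)\}.
$$
Since $\sum_n(r^n-z_t^n)^2\le2K$, the queue update gives
$$
\frac12\sum_n\big[(Q_{t+1}^n)^2-(Q_t^n)^2\big]\le K+\sum_nQ_t^n(r^n-z_t^n).
$$
Combining these inequalities and summing over $t$, we obtain
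$$
\frac12\sum_n\mathbb E\{(Q_{T+1}^n)^2\}+U\sum_{t,n}\mathbb E\{I_t^nh^nd_t^n\}\le KT+U\sum_{t,n}\mathbb E\{I_t^nz_t^n\}. \tag{14}
$$

Because $\sum_{t\le T}\tau_t^nz_t^n\le T$, the right side is at most $BT$. Thus $\mathbb E\{Q_{T+1}^n\}\le\sqrt{2BT}$. Also, $Q_{T+1}^n\ge r^nT-\sum_{t\le T}z_t^n$. The decisions of OMW are independent of the weights, so (13) follows. ∎

### D. Bound on Optimality Ratio via Cycle Accounting

**Theorem 2.** For every instance satisfying Assumptions 1–3,
$$
J_{\rm OMW}\le\tfrac72\,\mathrm{OPT}^\circ .
$$

*Proof:* Drop the queue term in (14) and divide by $U\ge4K$. This gives
$$
\sum_{t,n}\alpha^n\mathbb E\{[\tau_t^n-b^n]_+d_t^n\}\le\frac T4+\sum_{t,n}\alpha^n\Big(1+\frac1{c^n}\Big)\mathbb E\{[\tau_t^n-b^n]_+z_t^n\}. \tag{15}
$$
Consider a cycle of length $\ell$ of one device under OMW. The device is unready in the first $s$ slots and ready in the others, for some $0\le s\le\ell$. The first $s$ slots form a quiet block, possibly empty. Assign to the cycle the charge
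$$
G\triangleq\frac{s(s+1)}2+\sum_{j=s+1}^{\ell}\min\{j,b\}+\Big(1+\frac1c\Big)[\ell-b]_+ .
$$
Write $\tau_t=\tau_t(1-d_t)+\min\{\tau_t,b\}d_t+[\tau_t-b]_+d_t$ and use (15) for the last term. We get
$$
\sum_{t,n}\alpha^n\mathbb E\{\tau_t^n\}\le\frac T4+\sum_n\alpha^n\mathbb E\Big\{\sum_{\text{cycles of }n}G\Big\}. \tag{16}
$$
A final cycle that does not end in an upload is only overcharged here.

We claim that every cycle satisfies
$$
G\le\Big(\frac{14}{9c}+\frac32\Big)\ell+\frac72\Big[\frac s2-\frac2{3c}\Big]_+^2 . \tag{17}
$$
If $\ell\le b$, then $G\le b\ell$ and the claim holds. Otherwise, with $y=cs$,
$$
G\le\frac{s^2}2+\frac\ell2+b(\ell-s)+\frac{\ell-b}c+\ell=\Big(\frac{14}{9c}+\frac32\Big)\ell+\frac1{c^2}\Big(\frac{y^2}2-\frac{5y}9-\frac59\Big).
$$
It remains to show that $y^2/2-5y/9-5/9\le\frac78[y-\frac43]_+^2$.

The left side is convex and is negative at $y=0$ and $y=4/3$. This settles $y\le4/3$. For $y\ge4/3$, the right side minus the left side is
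$$
\frac38y^2-\frac{16}9y+\frac{19}9 .
$$
Its discriminant is $\frac{256}{81}-\frac{19}6=-\frac1{162}$, so it is positive. This proves (17).

The cycle lengths of each device sum to $T$. Hence (16) and (17) give
$$
\frac1T\sum_{t,n}\alpha^n\mathbb E\{\tau_t^n\}\le\frac72\Bigg(\frac12+\frac49\sum_n\frac{\alpha^n}{c^n}+\frac1T\sum_n\alpha^n\mathbb E\Big\{\sum_{\text{cycles of }n}\Big[\frac s2-\frac2{3c^n}\Big]_+^2\Big\}\Bigg).
$$
Lemma 2 with $\vartheta=2/3$ completes the proof. ∎

### E. Sharper Ratios via Regular Offers

An *offer policy* offers a channel to at most $K$ devices in each slot, without looking at their readiness. A device uploads exactly when it has an offer and is ready. For one device, let $D_t$ be the least $j\ge0$ such that it has an offer in slot $t+j$.

For a horizon $T$, let $t_1<\dots<t_{m-1}$ be the completion slots before $T$, and set $t_0=0$ and $t_m=T$. The intervals $(t_{i-1},t_i]$ are quiet blocks. We call their lengths $L_i=t_i-t_{i-1}$ the *completion gaps*. The next lemma shows that waiting for an offer adds only a bounded cost to each gap, however long the gap is.

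**Lemma 4.** Suppose that the offers to a device are stationary and independent of its completion slots, and that $D\triangleq D_0$ has finite variance. Then
$$
\sum_{t=1}^T\mathbb E\{\tau_t\}\le\mathbb E\Big\{\sum_i\Big(\frac{L_i(L_i+1)}2+\min\{L_i\mathbb E\{D\},\,2\operatorname{Var}D\}\Big)\Big\}+O(1), \tag{18}
$$
where the last term does not depend on $T$. Consequently,
$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\{\tau_t\}\le\frac1p+\mathbb E\{D\}. \tag{19}
$$

*Proof:* Condition on the completion slots. Put $s_0=0$, and put $s_i=t_i+D_{t_i}$ and $X_i=s_i-s_{i-1}\ge0$ for $i\ge1$. The device uploads in each of the slots $s_1,\dots,s_{m-1}$, and $s_m\ge T$. Hence
$$
\sum_{t\le T}\tau_t\le\sum_i\frac{X_i(X_i+1)}2 .
$$
For $i\ge2$, stationarity gives $\mathbb E\{X_i\}=L_i$ and $\mathbb E\{X_i^2\}=L_i^2+2\Gamma(L_i)$, where
$$
\Gamma(L)\triangleq\tfrac12\mathbb E\{(D_L-D_0)^2\}=\mathbb E\{D_0(D_0-D_L)\}.
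$$
The first expression is at most $2\operatorname{Var}D$. The second is at most $L\,\mathbb E\{D\}$, because $D_0\le L+D_L$.

The expected term for $i=1$ exceeds $L_1(L_1+1)/2$ by $L_1\mathbb E\{D\}+\mathbb E\{D(D+1)\}/2$. Since $\mathbb E\{L_1\}\le1/p$, this proves (18).

Finally, $\sum_iL_i(L_i+1)/2$ is the sum over $t\le T$ of the distance from $t$ to the last $t_i<t$. That distance exceeds $j$ with probability at most $(1-p)^j$, so its mean is at most $1/p$. This gives (19). ∎

We now choose the offer rates. Define $v_0^n\in(0,1]$ by
$$
\frac1{v_0^n}\triangleq\frac1{r^n}-\frac1{p^n}+1. \tag{20}
$$
This inverts the renewal formula for the upload rate under i.i.d. offers [5, (17)]. We have $1/v_0^n-1/\nu^n=(1-p^n)(1/r^n-1/p^n)\ge0$, so $v_0^n\le\nu^n$. We may therefore define
$$
\gamma\triangleq\max\Big\{g\in[0,1]:\sum_n\max\{v_0^n,gc^n\}\le K\Big\},\qquad v^n\triangleq\max\{v_0^n,\gamma c^n\}.
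$$

**Algorithm 2** (ROT). Let $\varphi=(\sqrt5-1)/2$.

1. Place disjoint half-open intervals of lengths $v^1,\dots,v^N$ in $[0,K)$.
2. Draw $\xi$ uniformly from $[0,1)$, once.
3. In slot $t$, make an offer to each device whose interval contains a point of $\xi+t\varphi+\mathbb Z$.

Exactly $K$ such points lie in $[0,K)$, so there are at most $K$ offers in a slot.

**Lemma 5.** We have $\gamma\ge1-\nu$. Under (6), we also have $\gamma\ge1/\Lambda$.

*Proof:* See Appendix B.

**Lemma 6.** Under ROT, a device with offer rate $v$ satisfies
$$
\mathbb E\{D\}\le\frac9{16v}-\frac12,\qquad\operatorname{Var}D\le\frac3{20v^2}.
$$
Moreover, $\mathbb E\{z_t\}\ge(1/v+1/p-1)^{-1}$ for all sufficiently large $t$.

*Proof:* See Appendix C.

**Theorem 3.** ROT satisfies (4). If $\gamma>0$, then
$$
J_{\rm ROT}\le\frac9{8\gamma p^{\min}}\,\mathrm{OPT}_{\rm LB}. \tag{21}
$$
If $\gamma\ge1/2$, then also
$$
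J_{\rm ROT}\le\Big(2+\frac1{3\gamma^2}\Big)\mathrm{OPT}^\circ . \tag{22}
$$

*Proof:* Since $v^n\ge v_0^n$, Lemma 6 and (20) give (5). The uploads are independent of the weights, so (4) holds.

For (21), put $\kappa=9/(16\gamma)\ge1/2$. By (19) and Lemma 6, the average age of a device is at most $1/p+\kappa/c-1/2$. Since $c\le1$,
$$
\frac\kappa p\Big(\frac1c+1\Big)-\Big(\frac1p+\frac\kappa c-\frac12\Big)\ge\Big(\kappa-\frac12\Big)\Big(\frac2p-1\Big)\ge0 .
$$
Summing with weights $\alpha^n$ proves (21).

For (22), put $u=1/\gamma\in[1,2]$, $\rho=2+u^2/3$, and $\vartheta=u\sqrt{5/(6\rho)}$. We claim that for all $y>0$,
$$
\frac{y^2}2+\min\Big\{\frac{9uy}{16},\frac{3u^2}{10}\Big\}\le\rho\Big(\Big(\vartheta-\frac{\vartheta^2}2\Big)y+\Big[\frac y2-\vartheta\Big]_+^2\Big). \tag{23}
$$

*Case 1: $y\ge2\vartheta$.* The right side exceeds $y^2/2+3u^2/10$ by $\frac{u^2}{12}(y^2-5y+\frac{32}5)$, which is positive.

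*Case 2: $y\le8u/15$.* The left side divided by $y$ is at most $(\frac4{15}+\frac9{16})u<\frac56u$. On the other hand,
$$
\rho\Big(\vartheta-\frac{\vartheta^2}2\Big)=u\Big(\sqrt{\frac{5\rho}6}-\frac{5u}{12}\Big)\ge\frac{5u}6 .
$$
After squaring, the last inequality reads $(2-u)(14-3u)\ge0$, which holds for $u\le2$.

*Case 3: $8u/15<y<2\vartheta$.* After division by $y$, the left side is the convex function $y/2+3u^2/(10y)$ and the right side is constant. The two endpoints are covered by Cases 1 and 2. This proves (23).

Apply (23) with $y=cL_i$, divide by $c^2$, and sum over the completion gaps. Together with (18), Lemma 6, and $v\ge\gamma c$, this yields
$$
\sum_{t=1}^T\mathbb E\{\tau_t\}\le\frac T2+\rho\Big(\Big(\vartheta-\frac{\vartheta^2}2\Big)\frac Tc+\mathbb E\Big\{\sum_i\Big[\frac{L_i}2-\frac\vartheta c\Big]_+^2\Big\}\Big)+O(1).
$$
Summing with weights $\alpha^n$ and applying Lemma 2 proves (22). ∎

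The server can choose between OMW and ROT in advance by comparing their guarantees.

**Corollary 1.** Under (6), one of OMW and ROT meets all limits with
$$
\frac J{\mathrm{OPT}^\circ}\le\min\Big\{\frac72,\ \frac{9\Lambda}{8p^{\min}}\Big\}.
$$
If $\nu\le1/2$, the term $2+1/(3(1-\nu)^2)$ may be added to the minimum.

**Remark 2.** *(Comparison with [1])* Bound (21) uses the same denominator $\mathrm{OPT}_{\rm LB}$ as the proof of (1), and it is always at most $9/16$ of (1).

As an example, take the simulation parameters of [1], with the completion probabilities held at their means. Then $N=10$, $K=2$, $\alpha^n=1/10$, $p^n\in\{1/4,3/4\}$, and $r^n=p^n/5$. Since $\sum_n\nu^n=K$, no positive $\sigma$ exists and (1) does not apply. However, $v_0^n\le\nu^n=c^n=1/5$, so $\gamma=1$ and ROT has ratio at most $7/3$.

### F. Schedules That Exploit the Realized Weights

A schedule that sees the weights can meet a limit with fewer uploads, by using slots in which the weight is large. The following result covers such competitors.

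**Theorem 4.** Suppose that the weight vectors are i.i.d. with a known law of finite support, and are observed before each decision. Under (6), there is an offer policy that satisfies (4) and has
$$
\frac J{\mathrm{OPT}^\star}\le\min\Big\{4+\frac2{1-\nu},\ \frac{2\Lambda}{p^{\min}}\Big\}.
$$
The same ratio holds against every schedule satisfying (4), even one that knows all future weights and completions.

*Proof:* See Appendix D.

## V. Limits on the Optimality Ratio

### A. All Online Policies

**Theorem 5.** For every $\varepsilon>0$, there are parameters with $N=K=1$, constant weight, and $\nu<\varepsilon$ for which the following holds. For every online policy, possibly randomized and possibly observing $p_1,\dots,p_t$ by slot $t$, some deterministic sequence $\{p_t\}$ satisfying Assumption 1 gives
$$
J\ge(2-\varepsilon)\mathrm{OPT}^\star\ge(2-\varepsilon)\mathrm{OPT}^\circ .
$$

*Proof:* See Appendix E.

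Thus, over the environments of Assumption 1, the best ratio that an online policy can guarantee against $\mathrm{OPT}^\circ$ lies in $[2,7/2]$. Its limit as $\nu\to0$ lies in $[2,7/3]$.

### B. The AIMWeL Policy

AIMWeL schedules the ready devices with the largest $U_0\alpha^n\tau_t^n+w_t^n[\tilde Q_t^n]_+$, where $\tilde Q_t^n=(t-1)q^n-\sum_{s<t}w_s^nz_s^n$. A sharper analysis of this policy cannot give a constant ratio.

**Theorem 6.** For each $N\ge2$, there is an instance with constant weights, $p_t^n=1$, and $\sigma>0$ on which $J_{\rm AIMWeL}\ge\frac{N-1}{15}\mathrm{OPT}^\star$ for every $U_0>0$.

*Proof:* Let $K=1$, $w_t^n=1/N$, and $q^n=1/N^3$. Let $\alpha^n=1/N^2$ for $n\ge2$, so that $\alpha^1\ge1/2$. Condition (6) holds with $\tilde v^n=1/N$.

The index of device 1 is always at least $U_0/2$. Thus a device $n\ge2$ uploads only if $\tau_t^n\ge N^2/2$ or $\tilde Q_t^n>0$. In $T$ slots, there are at most $2T/N^2$ uploads of the first kind and at most $T/N^2+1$ of the second.

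By the Cauchy–Schwarz inequality, a device with $M$ uploads has total age at least $T^2/(2(M+1))$. Each device $n\ge2$ therefore has long-run average age at least $N^2/6$. Hence $J_{\rm AIMWeL}\ge(N-1)/6$.

Now serve device 1 in odd slots and the other devices cyclically in even slots. This meets the limits, since $1/(2(N-1))\ge1/N^2$. The average age is $3/2$ for device 1 and less than $N$ for the others. Thus $\mathrm{OPT}^\star\le5/2$. ∎

## VI. Conclusions

AoI minimization with weight limits and policy-dependent readiness admits an absolute optimality ratio against clairvoyant schedules that meet the limits with respect to the mean weights. A deterministic max-weight policy achieves $7/2$ without knowing the completion probabilities. Regular offers improve the guarantee of [1] on every instance and approach $7/3$ for light limits, while no online policy can guarantee less than $2$. We have not determined the exact best ratio. It also remains open whether the dependence on $\nu$ in Theorem 4 is necessary.

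## Appendix A: Proof of Lemma 3

We use the following result [13]. If $\mathbf y\in[0,1]^m$ has integer sum $k$, then there is a random $\boldsymbol\zeta\in\{0,1\}^m$ with $\sum_i\zeta_i=k$, $\mathbb E\{\zeta_i\}=y_i$, and $\mathbb E\{\zeta_i\zeta_j\}\le y_iy_j$ for $i\ne j$. If the sum of $\mathbf y$ is less than $k$, we first add dummy coordinates.

Let $\mathcal N_1=\{n:r^n>h^n\beta^n\}$, and let $\mathcal N_2$ be its complement.

*Step 1: Reservations.* The numbers $y_n=r^n/\beta^n\le\nu^n$, for $n\in\mathcal N_1$, lie in $[0,1]$ and sum to at most $K$. Add dummy devices that are never ready to make the sum $K$. Draw $\boldsymbol\zeta$ independently of the readiness indicators, and set $\hat z^n=\zeta_nd^n$ on $\mathcal N_1$. Then $\mathbb E\{\hat z^n\}=r^n$, which is (12) on $\mathcal N_1$.

The number of unused channels is $Z=\sum_i\zeta_i(1-d^i)$, where the sum includes the dummies. It satisfies
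$$
\mu\triangleq\mathbb E\{Z\}=K-\sum_{n\in\mathcal N_1}r^n\ge\sum_{n\in\mathcal N_2}c^n,\qquad\mathbb E\{Z(Z-1)\}\le\mu^2 .
$$
The first inequality uses $\mathbf c\in\mathcal C$. The second uses the negative correlation of $\boldsymbol\zeta$ and the independence of the $d^i$.

*Step 2: Reuse.* Assume that $\mathcal N_2$ is nonempty, so $\mu>0$. Given $Z$, select at most $Z$ devices of $\mathcal N_2$ with marginals $\min\{1,c^nZ/\mu\}$, independently of their readiness. This is possible because the marginals sum to at most $Z$. Let the selected ready devices upload.

Fix $n\in\mathcal N_2$, and put $a=c^n/\mu\le1$ and $Y=aZ$. For $Z\ge1$ we have $\max\{1,Y\}\le1+a(Z-1)$. Hence $\mathbb E\{Y\max\{1,Y\}\}\le c^n+(c^n)^2$. By the Cauchy–Schwarz inequality,
$$
(c^n)^2=(\mathbb E\{Y\})^2\le\mathbb E\{\min\{1,Y\}\}\;\mathbb E\{Y\max\{1,Y\}\}.
$$
Device $n$ is therefore selected with probability at least $h^n$. Since $Z$ is independent of $d^n$, we get $\mathbb E\{\hat z^n\}\ge h^n\beta^n$. This is (12) on $\mathcal N_2$. ∎

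## Appendix B: Proof of Lemma 5

Fix a device and write $x=\nu^n$. Then $r=xp$ and $v_0=xp/(1-x+xp)$. The identity
$$
(1-x+xp)\big(x+(1-x)p\big)=p+x(1-x)(1-p)^2
$$
gives $v_0\le x\cdot x+(1-x)r$. Since $r\le x\le\nu$ and $r\le c$, it follows that
$$
v_0\le\nu x+(1-\nu)r\le\nu x+(1-\nu)c .
$$
Thus $\max\{v_0^n,(1-\nu)c^n\}\le\nu\cdot\nu^n+(1-\nu)c^n$. The right sides sum to at most $K$, so $\gamma\ge1-\nu$.

Under (6), let $g=1/\Lambda$. The definition of $\Lambda$ gives $(1-g)\sigma\ge g(1-p^n)q^n$, and so
$$
(1-g)(q^n+\sigma)+gp^nq^n\ge q^n. \tag{24}
$$
Put $y^n=(1-g)\tilde v^n+gc^n$. By (6), (24), and $\bar w^nc^n\ge q^n$, we have $\bar w^np^ny^n\ge q^n$. Hence $y^n\ge\nu^n\ge v_0^n$. Also $y^n\ge gc^n$ and $\sum_ny^n\le K$, so $\gamma\ge g$. ∎

## Appendix C: Proof of Lemma 6

The offers are the visits of $\xi+t\varphi \bmod 1$ to an arc of length $v$. Choose $k\ge0$ with $\varphi^{k+1}<v\le\varphi^k$. Let $F_j$ be the Fibonacci numbers, with $F_0=0$ and $F_1=1$. Put
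$$
a=F_{k+1},\quad b=F_{k+2},\quad s=\varphi^{k+1},\quad s'=\varphi^{k+2}.
$$
Then $s+s'=\varphi^k$. Induction gives $as'+bs=1$ and $F_j\varphi=F_{j-1}-(-\varphi)^j$.

*Step 1: The three gaps.* We recall the form of the three-gap theorem [12] that we need. Up to a reflection and a translation, the arc is $[0,v)$, and $a$ and $b$ steps of the rotation shift a point by $+s$ and $-s'$, respectively. Points of $[0,v-s)$, $[s',v)$, and $[v-s,s')$ are therefore in the arc again after $a$, $b$, and $a+b$ steps, respectively.

These times integrate to $as'+bs=1$ over the arc. By Kac's formula [14], the first return time of an ergodic rotation to a set of positive measure also integrates to $1$ over that set. So these are the first return times almost everywhere. The gaps between offers are thus $(g_1,g_2,g_3)=(a,b,a+b)$, with frequencies per slot
$$
(\mu_1,\mu_2,\mu_3)=(v-s,\ v-s',\ \varphi^k-v).
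$$
By stationarity, $\mathbb P\{D=j\}=\sum_i\mu_i\mathbf 1\{g_i>j\}$.

*Step 2: Moments.* Let $m_j=\sum_i\mu_ig_i^j$. Then $\mathbb E\{D\}=(m_2-1)/2$ and $\operatorname{Var}D=m_3/3-m_2^2/4-1/12$, where
$$
m_2=a+b+ab\varphi^k-2abv,\qquad m_3=a^3s'+b^3s+3ab(a+b)(\varphi^k-v).
$$
Put $x=v/\varphi^k\in(0,1]$, $\hat a=a\varphi^k$, $\hat b=b\varphi^k$, and $\lambda=b/a\in[1,2]$. From $as'+bs=1$ we get $\hat a=1/(\varphi(\varphi+\lambda))$ and $\hat b=\lambda\hat a$. Maximizing the quadratic $vm_2$ over $v$, and substituting into the variance, gives
$$
vm_2\le S^2/8,\qquad v^2\operatorname{Var}D=Px^2+Rx^3(1-x),
$$
where
$$
S=\frac{1+\lambda}{\sqrt\lambda}+\sqrt{\hat a\hat b},\qquad P=\frac{\varphi^2\hat a^3+\varphi\hat b^3-\varphi^{2k}}{12}+\frac{\varphi^3\hat a\hat b(\hat b-\hat a)^2}4,\qquad R=(\hat a\hat b)^2 .
$$

For $k\ge3$ we have $\lambda\in[8/5,5/3]$. Each of the following quantities is monotone in $\lambda$ on this interval, and evaluating it at the endpoints gives
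$$
\hat a\le0.7295,\quad\hat b\le1.1804,\quad\hat b-\hat a\le0.4722,\quad\hat a\hat b\le0.8515,\quad\frac{1+\lambda}{\sqrt\lambda}\le2.0656 .
$$
Evaluating $k=0,1,2$ directly, we obtain the following upper bounds.

| $k$ | $S$ | $P$ | $R$ |
|---|---|---|---|
| $0$ | $3$ | $0$ | $1$ |
| $1$ | $2.996$ | $0.091$ | $0.584$ |
| $2$ | $2.977$ | $0.088$ | $0.767$ |
| $\ge3$ | $2.989$ | $0.109$ | $0.726$ |

Hence $vm_2\le9/8$, which is the bound on $\mathbb E\{D\}$.

For $k=0$, we have $v^2\operatorname{Var}D\le27/256<3/20$. For $k\ge1$, it is at most $0.109x^2+0.767x^3(1-x)$. This function is maximized at the positive root of $0.218+2.301x-3.068x^2$, which is $0.835\ldots$. Its value there is $0.1496\ldots<3/20$.

*Step 3: Upload rate.* We first check that $\mathbb P\{D=j\}\ge v\,\mathbb P\{D\ge j\}$ for every $j<a+b$.

- If $j<a$, then $\mathbb P\{D=j\}=v$.
- If $a\le j<b$, then $\mathbb P\{D=j\}=s$, while $v\,\mathbb P\{D\ge j\}\le v(1-av)\le1/(4a)$. This suffices because $as=1/(\varphi+\lambda)>1/4$.
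- If $b\le j<a+b$, then $\mathbb P\{D\ge j\}\le a\,\mathbb P\{D=j\}$, and $av\le1$.

Since $D<a+b$, it follows that $\mathbb P\{D\ge j\}\le(1-v)^j$ for all $j$.

An offer results in an upload if a completion slot has occurred since the preceding offer. So, for $t>a+b$,
$$
\mathbb E\{z_t\}\ge\sum_i\mu_i\big(1-(1-p)^{g_i}\big)=p\,\mathbb E\{(1-p)^D\}\ge\frac{pv}{1-(1-p)(1-v)}=\frac1{1/v+1/p-1}. \qquad ∎
$$

## Appendix D: Proof of Theorem 4

Let $\mathbf w$ denote a generic weight vector. Let $\mathcal C'$ be the compact set of maps $\mathbf x(\cdot)$ from its support to $[0,1]^N$ such that $\sum_nx^n(\mathbf w)\le K$ and $\mathbb E\{w^nx^n(\mathbf w)\}\ge q^n$. It contains the constant map $\mathbf r$. Write $\bar x^n=\mathbb E\{x^n(\mathbf w)\}$, which is at least $q^n$. Let $\boldsymbol\chi$ minimize $\sum_n\alpha^n/\bar x^n$ over $\mathcal C'$, and let $V$ be the minimum.

*Step 1: Lower bounds.* Take any schedule satisfying (4), with cost $\hat J$. Along a subsequence of horizons, the maps $\frac1T\sum_{t\le T}\mathbb E\{z_t^n\mid\mathbf w_t=\mathbf w\}$ converge to some $\mathbf x\in\mathcal C'$. Lemma 1 with $c=\bar x^n$ and $\vartheta=1$ gives $V\le2\hat J$.

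Lemma 1 with $\vartheta=0$, applied to the completion gaps, gives
$$
V_0\triangleq\limsup_{T\to\infty}\frac1T\sum_n\alpha^n\mathbb E\Big\{\sum_i\frac{L_i^{n,T}(L_i^{n,T}+1)}2\Big\}\le2\hat J .
$$

*Step 2: The policy.* Let $g\in(0,1]$, and let $\mathbf y\in[0,1]^N$ have sum at most $K$. In slot $t$, use fresh randomness to make at most $K$ offers with marginals
$$
v^n(\mathbf w_t)=(1-g)y^n+g\chi^n(\mathbf w_t).
$$
The offers to device $n$ are i.i.d. with mean $\bar v^n\ge g\bar\chi^n$, and they are independent of the completion slots. Thus Lemma 4 applies with $\mathbb E\{D\}=1/\bar v^n-1$. Moreover, $d_t^n$ is independent of the weights and offers of slot $t$, so
$$
\mathbb E\{w_t^nz_t^n\}\ge\mathbb E\{d_t^n\}\big((1-g)\bar w^ny^n+gq^n\big). \tag{25}
$$

*Step 3: First bound.* Condition (6) implies $\nu<1$. Take $y^n=\nu^n$ and $g=(1-\nu)/(2-\nu)$. Then $\bar v^n\le(1-g)\nu+g=1-g$.

Thin the completion slots of a device to an i.i.d. Bernoulli process of rate $p$. The device is ready in slot $t$ if its last retained completion slot is $t-j$ and it had no offer in slots $t-j,\dots,t-1$. Therefore
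$$
\liminf_{t\to\infty}\mathbb E\{d_t\}\ge\sum_{j\ge0}p(1-p)^j(1-\bar v)^j\ge\frac p{1-g+gp}.
$$
The last factor in (25) equals $q(1-g+gp)/p$, so (4) holds. By (18),
$$
J\le V_0+\frac Vg\le\Big(2+\frac2g\Big)\hat J=\Big(4+\frac2{1-\nu}\Big)\hat J .
$$

*Step 4: Second bound.* Take $y^n=\tilde v^n$ and $g=1/\Lambda$. Since $\mathbb E\{d_t^n\}\ge p^n$, inequalities (6), (24), and (25) give (4). By (19) and $1/p+1/\bar v-1\le1/(p\bar v)$,
$$
J\le\frac{\Lambda V}{p^{\min}}\le\frac{2\Lambda}{p^{\min}}\hat J .
$$
The server uses whichever choice has the smaller guarantee. ∎

## Appendix E: Proof of Theorem 5

Take an even integer $H\ge4$, an integer $m\ge2$, and $0<\eta\le H^{-m}$. Let $w_t=1$, $p=\eta$, and $q=\eta^2$, so that $\nu=\eta$.

Divide time into frames with i.i.d. lengths. For $j=1,\dots,m$, a frame has length $L=H^j$ with probability $H^{-2j}/Z$, where $Z$ is the normalizing constant. Set $p_t=1$ at the first two positions of each frame and $p_t=\eta$ elsewhere.

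*Step 1: A timetable.* Upload at positions $1$ and $L/2+1$ of each frame. The device is always ready at these positions, and the upload rate is at least $2H^{-m}\ge q$. Each frame contributes two cycles of length $L/2$. The expected cost per frame is therefore at most
$$
C_1=\frac{(1+2/H)\,m}{4Z}.
$$

*Step 2: An online policy.* Condition on the private randomness of the policy and on the history before a frame. Let $S\in\{2,3,\dots,\infty\}$ be the first position, from position 2 onward, at which the policy would upload if the frame never ended and had no completion slot after position 2. Then $S$ does not depend on the length $L$ of the frame.

Given $L$, with probability at least $(1-\eta)^{H^m}$ there is no completion slot at positions $3,\dots,L$. On this event, the only possible upload at positions $2,\dots,L$ is at $S$.

If $S>L$, the ages in the frame sum to at least $(L-1)^2/2$. If $S\le L/H$, they sum to at least $(L-L/H)^2/2$. In both cases the sum is at least $(1-1/H)^2L^2/2$, even when each age is truncated at $H^m$.

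The intervals $(H^{j-1},H^j]$ are disjoint, so at most one of the $m$ values of $L$ escapes both cases. The conditional expected truncated cost of the frame is therefore at least
$$
C_2=\frac{(1-\eta)^{H^m}(1-1/H)^2(m-1)}{2Z}.
$$

*Step 3: A fixed sequence.* Frame lengths and truncated frame costs are bounded. By the strong law for bounded martingale differences, two statements hold almost surely. The time-averaged age of the policy has limit inferior at least $C_2/\mathbb E\{L\}$, and that of the timetable has limit at most $C_1/\mathbb E\{L\}$.

By Fubini's theorem, we can fix a frame sequence for which both statements hold almost surely over the remaining randomness. For this deterministic $\{p_t\}$, the timetable is a feasible policy. Fatou's lemma then gives
$$
\frac J{\mathrm{OPT}^\star}\ge\frac{C_2}{C_1}=\frac{2(1-\eta)^{H^m}(1-1/H)^2(1-1/m)}{1+2/H}.
$$
Taking $H$ and $m$ large, and then $\eta$ small, makes this at least $2-\varepsilon$ with $\nu<\varepsilon$. The weight is constant, so $\mathrm{OPT}^\circ\le\mathrm{OPT}^\star$. ∎

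## References

[1] J. Wang, B. Liang, M. Dong, G. Boudreau, and A. Afana, "Age-of-information minimization with weight limits for semi-asynchronous online distributed optimization," *IEEE Trans. Netw.*

[2] I. Kadota, A. Sinha, and E. Modiano, "Scheduling algorithms for optimizing age of information in wireless networks with throughput constraints," *IEEE/ACM Trans. Netw.*, vol. 27, pp. 1359–1372, 2019.

[3] L. Wang and I-H. Hou, "TSDM: A scheduling policy for joint throughput-AoI optimization in multichannel wireless networks," arXiv:2608.05348, 2026.

[4] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[5] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," in *Proc. ACM MobiHoc*, 2019, arXiv:1905.07020.

[6] X. Wu, J. Yang, and J. Wu, "Optimal status update for age of information minimization with an energy harvesting source," *IEEE Trans. Green Commun. Netw.*, vol. 2, pp. 193–204, 2018.

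[7] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, pp. 7492–7508, 2017.

[8] S. Banerjee, R. Bhattacharjee, and A. Sinha, "Fundamental limits of age-of-information in stationary and non-stationary environments," in *Proc. IEEE ISIT*, 2020.

[9] A. Itai and Z. Rosberg, "A golden ratio control policy for a multiple-access channel," *IEEE Trans. Automat. Control*, vol. 29, pp. 712–718, 1984.

[10] A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber, "Minimizing service and operation costs of periodic scheduling," *Math. Oper. Res.*, vol. 27, pp. 518–544, 2002.

[11] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, pp. 333–354, 1949.

[12] N. B. Slater, "Gaps and steps for the sequence $n\theta$ mod 1," *Proc. Cambridge Philos. Soc.*, vol. 63, pp. 1115–1123, 1967.

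[13] A. Srinivasan, "Distributions on level-sets with applications to approximation algorithms," in *Proc. IEEE FOCS*, 2001.

[14] M. Kac, "On the notion of recurrence in discrete stochastic processes," *Bull. Amer. Math. Soc.*, vol. 53, pp. 1002–1010, 1947.
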